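\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{An Arbitrarily Small Scheduling Bias Can Prevent Segregation in Large Low-Noise Schelling Cities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Schelling's model on the $N\times N$ torus, with nearest-neighbor interaction, two equally large groups and log-linear swaps. Its stochastically stable states are maximally segregated, and Istrate showed that this remains true when random activation is replaced by Markovian contagion. We prove that in large cities an arbitrarily small perturbation of the random scheduler can reverse the prediction.

Let each agent miss its turn with a probability, at most $\varepsilon$, that depends only on its color, its address and the time. For every $\varepsilon>0$, every noise level small enough in terms of $\varepsilon$, and every $N$ large enough in terms of both, these probabilities can be chosen so that, from any initial state, the city spends nearly all of its time close to a pattern of alternating stripes of height eight. The height depends on neither the bias, the noise nor the size of the city. The same holds for the Glauber dynamics of the two-dimensional Ising model.
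\end{abstract}

\section{Introduction}

In Schelling's model \cite{schelling}, red and blue agents live on a grid and trade places in search of neighbors of their own color. The model is famous because these individual moves sort the whole city. The standard rigorous form of this statement uses \emph{stochastic stability} \cite{fy}: if agents make mistakes at a vanishing rate, only the most segregated states are seen in the long run \cite{young,zhang}. Pollicott and Weiss \cite{pw} describe these states on the torus.

The classical results activate pairs of agents uniformly at random. Istrate, Marathe and Ravi \cite{imr} proposed testing conclusions of this kind against adversarial schedulers. For Schelling's model, Istrate \cite{istrate} proved that segregation survives when the active pair performs a random walk. He announced that a fair \emph{adaptive} scheduler can preclude maximal segregation, and listed the conditions that preclude segregation as a topic for further work. The adaptive adversary of \cite{imr} is a drastic one: it watches the state and activates an agent repeatedly until the agent does what is wanted. A modeler is more likely to ask whether segregation is safe when the scheduler is \emph{almost} the random one.

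We show that it is not. Our scheduler draws a uniformly random pair, and each of the two agents misses the meeting with probability at most $\varepsilon$. This probability is read from a fixed timetable, indexed by address, color and time. The scheduler never looks at neighborhoods or past moves, and the agents' preferences and decision rule are unchanged. Yet at small fixed noise, in a sufficiently large city with equal groups, it keeps nearly every agent within distance four of the other color nearly all of the time.

The scale of the effect is the surprising part. A bias $\varepsilon$ at inverse noise $\beta$ acts like an external field of relative strength $\varepsilon/\beta$. If such a field is static, the density of red-blue edges is $O(1/\beta)$ in large cities. We show that if it moves, it can hold this density near $1/8$.

Robustness of stochastic stability to the revision process is studied, for a fixed population, in \cite{an}. Mi\k{e}kisz \cite{miekisz} shows that the limits of small noise and large population can select different equilibria. His lattice examples are reversible, and both limits select maximizers of the potential. Crawford and De Roeck \cite{cdr} prove that Ising Glauber dynamics is stable under small nonreversible perturbations in the non-critical uniqueness regime, whereas we work at phase coexistence. Stripes are known to freeze at zero noise \cite{skr} and, if present initially, to last for a time exponential in $\beta$ \cite{gbp}. Here they must be created from an arbitrary state and maintained forever, under a conservation law. We drag interfaces with a moving field, as in \cite{cs}, and borrow from shingled magnetic recording \cite{shingle} the idea of making narrow tracks by overlapping wide ones.

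\section{Preliminaries}

\begin{definition}
Let $\pi_\beta$ be the stationary distributions of a family of irreducible Markov chains on a fixed finite set. A state $z$ is \emph{stochastically stable} if $\liminf_{\beta\to\infty}\pi_\beta(z)>0$.
\end{definition}

Besides Azuma's inequality and the maximal inequality for supermartingales, we use three standard facts.

\begin{proposition}\label{tools}
Let $K$ be an irreducible finite Markov chain with stationary distribution $\pi$.
\begin{enumerate}
\item[(i)] {\rm\cite{young}} $\pi(z)$ is proportional to the sum, over spanning trees directed towards $z$, of the product of the transition probabilities along the tree.
\item[(ii)] {\rm\cite{sinclair}} Suppose $K$ is reversible and stays put with probability at least $1/2$. Join every ordered pair $(\sigma,\sigma')$ by a path of length at most $\ell$. Suppose that, for each transition $(\xi,\xi')$, the pairs whose path uses it satisfy $\sum\pi(\sigma)\pi(\sigma')\le\rho\,\pi(\xi)K(\xi,\xi')$. Then the total variation distance from $\pi$ after $t$ steps is at most $e^{-t/(\rho\ell)}/\min\pi$.
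\item[(iii)] {\rm\cite{puterman}} In a Markov decision process with finitely many states and actions, the largest long-run average reward is attained by a rule that depends only on the current state.
\end{enumerate}
\end{proposition}

\section{The model}

Let $V$ be the $N\times N$ torus with four-point neighborhoods, and let $n=N^2$. A \emph{coloring} is a map $\sigma:V\to\{\pm1\}$, where $+1$ is red. A \emph{state} is a coloring with exactly $\lfloor n/2\rfloor$ red sites, and $\Omega$ is the set of states. Let $H(\sigma)$ be the number of \emph{mixed} (red-blue) edges. The \emph{maximally segregated} states are those minimizing $H$. They have $H=O(N)$.

When a pair $x,y$ is activated, its agents swap with probability
\[
g\bigl(H(\sigma^{xy})-H(\sigma)\bigr),\qquad g(s)=\frac1{1+e^{\beta s}},
\]
where $\sigma^{xy}$ is the state after the swap. Up to a rescaling of $\beta$ this is the log-linear rule of \cite{istrate}, since the change in the two agents' total utility is a fixed negative multiple of the change in $H$.

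\begin{definition}
At each step an \emph{$\varepsilon$-biased scheduler} assigns to every site $x$ a number $w(x)\in[1-\varepsilon,1]$, which may depend on the whole history. Two sites $x,y$ are then drawn independently and uniformly, and the pair is activated with probability $w(x)w(y)$. The scheduler is an \emph{$\varepsilon$-timetable} if at step $t$ we have $w(x)=w_t(x,\sigma(x))$, for a deterministic periodic sequence of functions $w_t$.
\end{definition}

The case $\varepsilon=0$ is the random scheduler, whose stationary distribution is the Gibbs distribution $\pi\propto e^{-\beta H}$ on $\Omega$.

\begin{observation}\label{static}
If a timetable ignores colors, every step preserves $\pi$. If it ignores time, the chain is reversible with respect to $\pi(\sigma)/\prod_x w(x,\sigma(x))$. In both cases, for $\varepsilon\le1/2$, the Gibbs variational principle bounds the long-run mean of $H/n$ by $O(1/N+1/\beta)$.
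\end{observation}

Let $\Delta_x$ be the number of neighbors of $x$ with the same color minus the number with the other color. We call $x$ \emph{happy}, \emph{tied} or \emph{unhappy} when $\Delta_x$ is positive, zero or negative, respectively. A site \emph{flips} when its color changes. Swapping two sites of different colors changes $H$ by $\Delta_x+\Delta_y$, plus $2$ if they are adjacent.

\section{Main result and its interpretation}

Number the rows $0,\dots,N-1$. Let $\sigma^*$ be the coloring in which a row is red exactly when its number is congruent to one of $0,\dots,7$ modulo $16$.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there is $\beta_0$ such that, for all $\beta\ge\beta_0$ and all $N\ge N_0(\varepsilon,\beta)$, some $\varepsilon$-timetable has the following property. From every initial state, the long-run fraction of steps at which the state differs from $\sigma^*$ in more than $n/\beta$ sites is at most $1/N$.
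\end{theorem}

Thus \textbf{no positive bound on the bias of the scheduler guarantees segregation in all large cities at all small noise levels.}

The proof also covers \emph{single-site dynamics}, in which a uniformly drawn site $x$ flips with probability $w(x)g(\Delta_x)$. For $w\equiv1$ this is the logit dynamics of a symmetric coordination game, or the Glauber dynamics of the Ising model.

\begin{theorem}\label{glauber}
Theorem~\ref{main} also holds for single-site dynamics, from every initial coloring.
\end{theorem}

The order of the quantifiers matters. Let $\Phi(N,\beta,\varepsilon)$ be the largest long-run mean of $H/n$ that an $\varepsilon$-biased scheduler can achieve in the swap model. Standard methods give the following.

\begin{proposition}\label{limits}
(a) Fix $N$ and $\varepsilon<1$. As $\beta\to\infty$, the long-run frequency of the maximally segregated states tends to $1$, uniformly over $\varepsilon$-biased schedulers.

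(b) For $\beta\ge1$ and $N\ge2\lceil\beta\rceil$ we have $\Phi\le C_0/\beta+C_\beta\,\varepsilon$, where $C_0$ is absolute and $C_\beta$ depends only on $\beta$.
\end{proposition}

So five of the six orders of the limits $N\to\infty$, $\beta\to\infty$, $\varepsilon\to0$ send $\Phi$ to zero. For the sixth, Theorem~\ref{main} gives
\[
\lim_{\varepsilon\to0}\ \liminf_{\beta\to\infty}\ \liminf_{N\to\infty}\ \Phi(N,\beta,\varepsilon)\ \ge\ \frac18 .
\]

The idea behind Theorem~\ref{main} is as follows. A weak bias can preserve a wide block of one color, and can enlarge it by a line whenever \emph{one} agent makes a suitable mistake. Painting nested wide rectangles in alternating colors leaves thin stripes behind. Cutting a stripe of height eight takes \emph{four} mistakes in quick succession, so stripes can be repainted much faster than they break.

Swaps add two difficulties. A site can flip only with a partner elsewhere, so the rest of the city could cancel the bias. Also, a gain in one place can pay for a mistake in another, so mistakes could multiply. In Sections~\ref{local} and~\ref{table} we analyze a bounded region under explicit assumptions on its flip rates. In Sections~\ref{start} and~\ref{global} we show that the city reaches and maintains a condition in which these assumptions hold.

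\paragraph{Conventions.}
We may assume $\varepsilon\le1/2$. The letters $c,C$ denote positive constants depending only on $\varepsilon$, and $P$ denotes a quantity at most $C\beta^C$. All three may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to\infty$. We take $\beta$ large in terms of $\varepsilon$, and $N$ large in terms of both. None of the following parameters depends on $N$:
\begin{gather*}
a=\varepsilon/2,\qquad \lambda=\sqrt{1+a/4},\qquad \delta=e^{-1.5\beta},\qquad\theta=e^{-1.4\beta},\\
L_0=\lceil\beta^2\rceil,\qquad L=\lceil\beta^{20}\rceil,\qquad D=4L^2,\qquad \tau=D^9,\qquad T=11\tau,\\
S=\lceil e^{2.2\beta}\rceil,\qquad R=\lceil e^{3.8\beta}\rceil,\qquad T_*=\lceil\exp(\beta^{18})\rceil .
\end{gather*}
Time is measured in \emph{sweeps} of $n$ steps. The \emph{rate} of an event is $n$ times its probability in the next step, given the past. The timetable is specified by a \emph{plan} $h_t:V\to\{-1,0,1\}$, through
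\[
w_t(x,\sigma(x))=\exp\bigl(-a(1+h_t(x)\sigma(x))\bigr)\in[1-\varepsilon,1].
\]
A site is \emph{correct} if $\sigma(x)=h_t(x)$ and \emph{wrong} if $\sigma(x)=-h_t(x)$. A \emph{fault} is a flip of a happy site.

\subsection{Preserving and moving shapes}\label{local}

Fix $u\in[D^{-3}/20,\,1/2]$ and a rectangle $\Lambda$ with sides at most $3D^5$.

\begin{definition}
A random evolution of the colors in $\Lambda$ is \emph{regular} if at most one site flips per step, every site flips at rate at most $2$, and in the interior of $\Lambda$:
\begin{enumerate}
\item[(R1)] a correct tied site flips at rate at most $u$;
\item[(R2)] a wrong site that is tied or unhappy flips at rate at least $\lambda^2u$;
\item[(R3)] a happy site flips at rate at most $\theta$;
\item[(R4)] every site $x$ flips at rate at least $\frac u2e^{-\beta\max(\Delta_x,0)}$.
\end{enumerate}
\end{definition}

In this subsection the evolution is regular. Each rectangle or shape lies in the interior of $\Lambda$ and has a single planned color, unchanged during the period considered. Starting times are integers, and all bounds hold conditionally on the past.

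Write a rectangle as $Q=[0,p)\times[0,q)$, where each axis may point in either direction. Its \emph{tip} is $(0,0)$ and its \emph{support} is $(\{p\}\times[0,q))\cup([0,p)\times\{q\})$. Given a starting time $s$, we say that $Q$ is \emph{protected until $t$} if its support has the planned color of $Q$ throughout $[s,t)$ and no fault occurs in $Q$ during $(s,t]$.

\begin{lemma}\label{corner}
Let $r\ge4$ be an integer.
\begin{enumerate}
\item[(a)] Except with probability $P\lambda^{-r}$, at every $t\in[s+\tau-1,s+\tau]$ until which $Q$ is protected, all its wrong sites $(i,j)$ have $i+j<r$.
\item[(b)] Take one or two such rectangles. Except with probability $e^{-cD}$, if they are protected until $s+\tau$, then at some time in $[s,s+\tau]$ they are all entirely correct.
\item[(c)] Let $B$ be a rectangle with sides at least $3r$ that is entirely correct at time $s$. Except with probability $2M\lambda^{-r}$, its wrong sites stay at $\ell^1$ distance less than $r$ from its corners until time $s+M$ or the first fault in $B$, whichever comes first.
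\end{enumerate}
\end{lemma}

\begin{proof}
We use an exponential weight of the kind familiar from biased lattice paths \cite{gpr}. A Young diagram is a finite subset of the quadrant closed under decreasing either coordinate. Let $Y$ be the smallest one containing the wrong sites of $Q$. Put $W=\sum_{(i,j)\in Y}\lambda^{i+j}$ while $Q$ is protected, and $W=0$ afterwards. Call a point \emph{addable} or \emph{removable} if adding it to $Y$, or removing it, gives another Young diagram. Expanding $(1-x)(1-y)\sum_Yx^iy^j$ and setting $x=y=\lambda$ gives
\[
\sum_{\rm addable}\lambda^{i+j}-\lambda^2\sum_{\rm removable}\lambda^{i+j}=1-(\lambda-1)^2\sum_Y\lambda^{i+j}.
\]
While $Q$ is protected, a site of $Q\setminus Y$ has two neighbors of its color in the increasing directions, and a third unless it is addable. So without a fault $Y$ grows only by addable sites, each at rate at most $u$. A removable site is wrong and has two neighbors of the other color, so it leaves $Y$ at rate at least $\lambda^2u$. Hence the drift of $W$ per sweep is at most $u(1-(\lambda-1)^2W)$.

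Since $W_s\le\exp(CD^5)$, we get $\E W_t\le C$ once $t-s\ge CD^8$. Also $W_t-ut$ is a supermartingale, so
\begin{equation}\label{max}
\Pr\bigl[W\text{ reaches }\lambda^r\text{ during }[t,t+M]\bigr]\le(\E W_t+uM)\lambda^{-r}.
\end{equation}
This proves (a).

For (b), count loss of protection as a success. From any coloring, after $CD^8$ sweeps the diagrams have at most $C$ sites in total with probability at least $1/2$. While this is so and they are not all empty, they grow at rate at most $Cu$ and shrink at rate at least $u$. So they vanish within $C/u$ more sweeps with probability at least $c$. There is time for $cD$ such trials.

For (c), apply (\ref{max}) with $W_s=0$ to the four $(r+1)\times(r+1)$ squares at the corners of $B$. As long as the conclusion holds, every other site of $B$ is happy. So these squares are protected until the first fault.
\end{proof}

For $r\in\{L_0,L\}$, an \emph{$r$-block} is a square of side $4r^2$. A \emph{U} consists of two vertical \emph{legs}, of width $D$ and equal height at least $D$, joined along their lowest eight rows by a \emph{bar} of length at least $D$. Blocks and U's are \emph{shapes}, and for a U we put $r=L$.

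A shape is \emph{clean} if it is correct outside the $r\times r$ squares at its convex corners. A \emph{skeleton} of a block is a correct full row together with a correct full column. A skeleton of a U is such a cross in each leg, together with two adjacent rows of the bar that are correct between the two columns. A shape \emph{holds} at time $t$ if it has a skeleton and, unless a fault occurred in it during $(t-\tau,t]$, is clean. We note that
\begin{itemize}
\item[$(*)$] if all $r$-blocks inside a rectangle with sides at least $4r^2$ are clean, the rectangle is correct outside its four $r\times r$ corners.
\end{itemize}

\begin{lemma}\label{hold}
A shape that is clean at time $s$ holds throughout $[s+\tau,s+M]$, except with probability $MP\lambda^{-r}$ for an $r$-block and $MP\theta^4$ for a U.
\end{lemma}

\begin{proof}
Put $k=r$ for a block and $k=3$ for a U. Consider a round of $(k+2)\tau$ sweeps, cut off at $s+M$, that starts with the shape clean. By (R3), the shape suffers more than $k$ faults in the round with probability at most $(P\theta)^{k+1}$. Exclude this event. Exclude also the exceptional events of Lemma~\ref{corner}(a,c) for all rectangles in the shape, all tips and all integer starting times in the round. These have total probability at most $P\lambda^{-r}$.

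A block or leg contains $k+1$ disjoint strips of height $3r$ that span its width and avoid its $r\times r$ corners. One of them has no fault, and by Lemma~\ref{corner}(c) its middle row stays correct. The same argument gives a column. In a U, one of the four disjoint pairs of adjacent rows of the bar has no fault. Between the two columns, each site of this pair has three correct neighbors and so never flips. Thus one skeleton lasts for the whole round.

Let $t$ be at least $\tau$ after the start of the round, with no fault in $(t-\tau,t]$. Every rectangle in the shape whose support lies in the skeleton is protected from $\lceil t-\tau\rceil$ until $t$, so it is correct except near its tip. Applied to the four quadrants of a cross, this shows that a block or leg is correct outside its corners. In a U, apply it also to the rows of the bar above the double row and to those below it, taken between the two columns, once with each column as support. Finally apply it to the part of each leg above the double row and on the inner side of its column. These rectangles take care of the bar and the lower inner corners of the legs. So the shape is clean at time $t$.

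One of the first $k+1$ intervals of length $\tau$ in the round has no fault. Start the next round at its end. At most $M$ rounds are needed.
\end{proof}

\begin{lemma}\label{spread}
Consider a family of $r$-blocks of one planned color, connected under unit shifts, and an interval of $S$ sweeps. Except with probability $e^{-cr}$, if a given block of the family holds throughout the interval, then at some integer time in the interval all the blocks are clean.
\end{lemma}

\begin{proof}
Let $A'$ be a unit shift of a block $A$ that holds, and put $b=\lceil\beta^{1/3}\rceil$. An attempt to clean $A'$ has three parts. We count it as successful if $A$ ceases to hold during it.

First, $\tau$ sweeps pass without a fault in $A$. This has probability $1-o(1)$, and leaves $A$ clean until its next fault.

Second, for $3b$ sweeps $A$ has no fault, while the $3b$ middle sites of the line $A'\setminus A$ are made correct in order, one per sweep, and stay correct. The first of them has a correct neighbor in $A$. If wrong, it flips at rate at least $ue^{-2\beta}/2$, by (R4). Each later one has two correct neighbors and, if wrong, flips at rate at least $u$. The flips to be avoided have total rate $O(b)$. So this part has probability at least $e^{-2\beta}(cu)^{3b}e^{-Cb^2}=e^{-2\beta-o(\beta)}$.

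The two central strips of $A'$ of width $3b$ are now correct. Third, $\tau$ more sweeps pass. With probability $1-o(1)$ there is no fault in $A'$, its central cross stays correct by Lemma~\ref{corner}(c) with $b$ in place of $r$, and $A'$ ends up clean by Lemma~\ref{corner}(a).

Repeated attempts therefore succeed within $e^{2.1\beta}$ sweeps, except with probability $\exp(-e^{c\beta})$. Lemma~\ref{hold} then applies to $A'$, with error $SP\lambda^{-r}\le e^{-cr}$. The family has at most $P$ blocks, so all of them hold during the second half of the interval. That half contains $\tau$ consecutive sweeps with no fault in any block, except with probability $\exp(-e^{c\beta})$.
\end{proof}

\begin{lemma}\label{nucleate}
Whatever the coloring at time $s$, an $L$-block holds throughout $[s+T_*,s+2T_*]$, except with probability $e^{-\beta^2}$.
\end{lemma}

\begin{proof}
Choose an $L_0$-block inside it. By (R4), its $O(\beta^8)$ sites are made correct one per sweep, and stay correct meanwhile, with probability at least $\exp(-C\beta^{16})$. By Lemmas~\ref{hold} and~\ref{spread} and $(*)$, the $L$-block then becomes clean within $\tau+S$ sweeps with probability at least $1/2$. The first $T_*-\tau$ sweeps allow $\exp(\beta^{18}/2)$ such trials. Now apply Lemma~\ref{hold} at the first integer time when the $L$-block is clean. Its error is $2T_*P\lambda^{-L}\le\exp(-c\beta^{20})$.
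\end{proof}

\subsection{The timetable}\label{table}

Cut $[0,N)^2$ into a grid of rectangular \emph{cells}, with widths $X\in[D^5,2D^5]$ and heights $X'\in[D^2,2D^2]$. In a cell use coordinates $[0,X)\times[0,X')$ and put $Z=X'-7D-1$. Choose $y_0\in[D,D+16)$ so that row $y_0$ of the cell has number divisible by $16$ in the torus. Define nested rectangles
\[
B_i=[(i+1)D,\ X-(i+1)D)\times[y_0+8i,\ Z),\qquad 0\le i\le m,
\]
where $m=O(D^2)$ is the largest odd number for which $B_m$ has height at least $D$. We call $B_0$ the \emph{canvas}. For $i<m$, the set $U_i=B_i\setminus B_{i+1}$ is a U. \emph{Color $i$} means red for even $i$ and blue for odd $i$.

The \emph{seed} is a horizontally centered red rectangle in rows $[Z,Z+6D)$. The row just above it is the \emph{rail}. In the middle half of the rail, repeat $\lfloor X/8D\rfloor$ times a sequence of four segments of $D$ sites: a \emph{gap}, a red \emph{tooth}, another gap, and a blue segment. All other sites outside the canvas are blue. In particular every cell has a blue margin of width $D$. The gaps will provide a steady supply of tied sites as swapping partners.

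\begin{figure}[ht]
\begin{verbatim}
  ................................................
  .................--##--..--##--.................  rail
  .............######################.............  seed
  .............######################.............
  ..##..##................................##..##..  B_m
  ..##..####################################..##..  U_2
  ..##........................................##..  U_1
  ..############################################..  U_0
  ................................................
\end{verbatim}
\caption{The final picture of a cell, not to scale. Red is \texttt{\#}, blue is a dot, and gaps are dashes. The bars cover all but a fraction $O(1/D)$ of the cell.}
\end{figure}

A cell has two \emph{pictures}. In both, the half of each gap next to its tooth is red and the other half is blue. In the \emph{final} picture $U_i$ has color $i$ and $B_m$ is blue. In the \emph{initial} picture the canvas is blue, except for a red rectangle, the \emph{slab}, at its left end in rows $[y_0,Z-D)$.

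Since $|U_i|-|U_{i+1}|=32D$, the red and blue U's differ in total area by $O(X)$. The rest of the cell has area $9DX+O(X)$. We can therefore give the seed a width $(\frac34+o(1))X$, and then the slab a width $(\frac12+o(1))X$, so that
\begin{equation}\label{balance}
\text{both pictures have }XX'/2+O(D^2)\text{ red sites.}
\end{equation}

We now define the plan for all times. Outside canvases and gaps it always equals the pictures. A gap is \emph{free} if $h=0$ on it. It is \emph{pinned} at a point, possibly one of its ends, if it is planned red on the tooth's side of that point and blue on the other side.

\begin{itemize}
\item For $t<0$ the plan is a constant $h^-$. Each canvas shows the initial picture, and each gap is pinned at a point to be chosen in Lemma~\ref{entry}.
\item \emph{Window $j$} runs from $jT$ to $(j+1)T$ and has eleven parts of length $\tau$. The gaps of each cell are divided into ten nearly equal classes. In windows $j\ge0$, class $i\in\{1,\dots,10\}$ is pinned at midpoints during part $i+1$ and is free otherwise.
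\item \emph{Printing} a cell takes $m+1$ stages of $S$ sweeps. At the start of stage $i=0,\dots,m$ the plan on $B_i$ is changed to color $i$. This leaves the final picture planned on the canvas. The cells are divided into $R$ nearly equal groups, and group $i\in\{1,\dots,R\}$ starts a printing at times $iT,(i+R)T,(i+2R)T,\dots$
\end{itemize}

The picture of a cell is the initial one until its first printing starts, and the final one from then on. A cell \emph{rests} in window $j\ge0$ if it is not being printed during windows $j-1$ and $j$. In any window, the fraction of cells that do not rest is at most $PS/R\le\delta$.

Let $\Lambda$ be a resting cell enlarged by $D$ in every direction. The added sites are always planned blue. The \emph{shapes of the cell} are the $L$-blocks that meet it, avoid the gaps and have one planned color, together with the $U_i$ if the picture is final. A \emph{pocket} is the $L\times L$ square at a convex corner of the seed, the slab, a $U_i$ or $B_m$, whichever are in the picture. We omit the upper corners of blue regions, since they are not corners of the picture. A \emph{slot} is a gap extended by $L$ sites at each end. The construction has two properties.
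\begin{enumerate}
\item[(G1)] If all its shapes are clean, the cell agrees with its picture outside pockets and slots.
\item[(G2)] In each row or column of the cell, every maximal one-color run of the picture contains a full row or column of one of its blocks, or crosses a bar between the legs.
\end{enumerate}
For (G1), use the U's, and apply $(*)$ to the one-color rectangles that avoid the gaps. A tooth is the top row of a red block, and a blue segment of the rail is the bottom row of a blue rectangle. The corners of the blue margins and of the areas beside the seed and slab, and the upper corners of blue legs and $B_m$, are covered by blue rectangles extending past them. For (G2), note that everything except the bars has thickness at least $D$, and that each run on the rail contains a tooth or $D$ consecutive blue sites outside the gaps.

\begin{definition}
A resting cell is \emph{tidy} if it agrees with its picture outside pockets and slots, the wrong sites in each pocket form a Young diagram at its corner, and each slot consists of a red run on the tooth's side followed by a blue run. Either run may be empty. The place where the color changes is the \emph{wall} of the slot.
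\end{definition}

A tidy cell has exactly as many mixed edges as its picture, and no unhappy site. The two rail sites beside each wall, one of each color, are tied; we call them \emph{wall sites}. Any other tied site lies in or next to a pocket, or at a corner of the cell. There are $O(D^3)$ such positions, whereas the cell has at least $D^4/5$ gaps.

A cell resting in window $j$ is \emph{sound} at a time $t$ of that window if
\begin{enumerate}
\item[(S1)] it contains at least as many mixed edges as its picture, and
\item[(S2)] it is tidy, unless a fault occurred in the interior of $\Lambda$ during $((j-1)T,t]$.
\end{enumerate}

\begin{lemma}\label{cell}
Let a cell rest in window $j$. Suppose that the evolution in $\Lambda$ is regular from time $(j+1)T-2T_*$ on, starting from any coloring. Then the cell is sound throughout window $j$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
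We first show that all its shapes hold throughout $[(j-1)T+\tau,(j+1)T]$, except with probability $\delta/2$. If the cell has never been printed, this follows from Lemma~\ref{nucleate}.

Otherwise, that lemma shows that the blocks avoiding the canvas hold during the last $T_*$ sweeps, which include the latest printing. In stage $i$, the blocks in $B_i$ are connected through blocks of color $i$ to a block avoiding the canvas: one in the seed if $i$ is even, and one beside the seed if $i$ is odd. By Lemma~\ref{spread} they are all clean at some time in the stage, and by $(*)$ so is $U_i$. This covers the U's and the blocks in red legs. In stage $m$, apply Lemma~\ref{spread} to all blue blocks of the final picture, which form a connected family. Each of these shapes keeps its plan until the next printing, so Lemma~\ref{hold} applies. The total error is at most
\[
Pe^{-\beta^2}+PR\theta^4\le Pe^{-1.8\beta}\le\delta/2 .
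\]

By (G2), every run of the picture now meets a skeleton, which gives (S1). Suppose there is no fault in $((j-1)T,t]$. By (G1), the cell agrees with its picture outside pockets and slots throughout $[(j-1)T+\tau,t]$. So each pocket is protected. Each slot is pinned during one of the last ten parts of window $j-1$. It then consists of two protected one-row rectangles with tips at the pin, the red one supported from below and the blue one from above. By Lemma~\ref{corner}(b), except with total probability $Pe^{-cD}$, each pocket and each slot is entirely correct at some moment in these ten parts. From then on, flips that are not faults only add or remove a corner of a Young diagram, or move a wall. This gives (S2).
\end{proof}

\subsection{Reaching the starting position}\label{start}

Let $\Gamma$ be the total number of gaps. From now on take
\[
u=e^{-2a}\,\Gamma/n,
\]
which lies in the allowed range. Put $\omega(\sigma)=\exp(-\beta H(\sigma)+a\sum_xh^-(x)\sigma(x))$. Let $\nu$ be the distribution proportional to $\omega$ on all colorings, and let $\mu=\nu(\,\cdot\mid\Omega)$. By Observation~\ref{static}, the swap chain with plan $h^-$ is reversible with respect to $\mu$. The single-site chain with rates
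\begin{equation}\label{aux}
2u\,e^{-ah(x)\sigma(x)}g(\Delta_x)
\end{equation}
is regular, and has a fault with probability at most $2e^{-2\beta}$ per step. For $h=h^-$ it is reversible with respect to $\nu$.

\begin{lemma}\label{entry}
The pins of $h^-$ can be chosen so that $\nu(\Omega)\ge e^{-C\beta N}$. From any state, the swap chain with plan $h^-$ is within $e^{-N}$ of $\mu$ in total variation after $\lceil\exp(N^{1.6})\rceil$ sweeps.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{cell} at time $0$ to the chain (\ref{aux}), stationary at negative times. It shows that under $\nu$ each cell is tidy with probability at least $1-P\theta$. Given tidiness and the colors outside a slot, the probability of a wall position is proportional to $e^{-2ad}$, where $d$ is its distance from the pin. So the expected number of wrong sites in the city is $O(\Gamma)$.

If all gaps are planned blue, then by (\ref{balance}) the plan has $n/2-(\frac12+o(1))D\Gamma$ red sites. Hence the event $E$ that at least $\lfloor n/2\rfloor$ sites are red has $\nu(E)=o(1)$. If all gaps are planned red, then $\nu(E)=1-o(1)$. Move the pins from the first position to the second, one site at a time. Each move changes probabilities by a factor at most $e^{4a}$. Stop when $\nu(E)\ge1/2$ for the first time. Then $\nu(E)\nu(E^c)\ge c$.

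We now use the standard encoding by complementary hybrids \cite{martinelli}. Given $\sigma\notin E$ and $\sigma'\in E$, replace $\sigma$ by $\sigma'$ site by site, row after row. Some hybrid $\eta$ lies in $\Omega$. Let $\eta'$ be the complementary hybrid, which makes the opposite choice at each site. The replaced set has $O(N)$ boundary edges, so $\omega(\sigma)\omega(\sigma')\le e^{C\beta N}\omega(\eta)\omega(\eta')$. The pair $(\sigma,\sigma')$ is determined by $\eta$, $\eta'$ and the number of replaced sites. Summing gives $\nu(E)\nu(E^c)\le(n+1)e^{C\beta N}\nu(\Omega)$, which proves the first claim.

For the second, cut the torus into $\lceil\sqrt N\rceil$ horizontal bands of at most $s=2N^{3/2}$ sites each. Given states $\sigma,\sigma'$, replace $\sigma$ by $\sigma'$ band by band. When there is a red surplus choose a band that does not increase the red count, and otherwise one that does not decrease it. Every hybrid $\eta$, and its complement $\eta'$, is then within Hamming distance $s$ of $\Omega$. Choose a nearest state for each hybrid, and join consecutive ones by shortest sequences of swaps. This gives a path of length $O(n)$ from $\sigma$ to $\sigma'$, each state of which is within distance $4s$ of a hybrid.

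Here $\omega(\sigma)\omega(\sigma')\le e^{C\beta s}\omega(\eta)\omega(\eta')$, and $(\sigma,\sigma')$ is determined by $\eta$, $\eta'$ and the set of replaced bands. So the pairs whose path visits a given state $\xi$ satisfy
\[
\sum\omega(\sigma)\omega(\sigma')\le2^{\lceil\sqrt N\rceil}e^{C\beta s}\sum_{d(\eta,\xi)\le4s}\omega(\eta)\sum_{d(\eta',\Omega)\le s}\omega(\eta')\le n^{Cs}\,\omega(\xi)\,\omega(\Omega).
\]
Each swap has probability at least $e^{-C\beta}/n^2$, the chain stays put with probability at least $1/2$, and $\min\mu\ge e^{-C\beta n}$. Proposition~\ref{tools}(ii) finishes the proof.
\end{proof}

\subsection{Controlling the whole city}\label{global}

The city is \emph{calm} at a time $t\in[jT,(j+1)T)$, $j\ge0$, if its coloring lies in $\Omega$ and all but at most $\theta n/4$ sites belong to cells that rest in window $j$ and are tidy.

\begin{lemma}\label{bath}
When the city is calm, the next step of the swap dynamics is regular in each region $\Lambda$, provided swaps with both ends in that region are treated as making no change.
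\end{lemma}

\begin{proof}
Up to an error $O(|\Lambda|/n)$, which also covers adjacent partners, site $x$ flips at rate
\[
\frac2n\,w(x)\sum_{y:\ \sigma(y)\ne\sigma(x)}w(y)\,g(\Delta_x+\Delta_y).
\]
All rates are at most $2$. There are at most $\theta n/4$ unhappy sites, so a happy site flips at rate at most $\theta/2+2e^{-2\beta}$. This gives (R3). Tidy resting cells supply $(1-o(1))\Gamma$ wall sites of each color. These partners alone give a rate at least $(1-o(1))\,2ue^{-2a}g(\Delta_x)$, which implies (R4) because $a\le1/4$.

In a slot of a tidy resting cell, let $z$ be the number of red sites minus half the length of the slot. Then $|z|\le D/2+L$. The city has $\lfloor n/2\rfloor$ red sites, so by (\ref{balance}) the sum of all $z$ is, in absolute value, at most $O(D^3)$ per cell plus $\theta n$. This is $o(\Gamma)$. Hence at most a fraction $\frac12+o(1)$ of these slots have $z\ge D/2$, and the same holds for $z\le-D/2$.

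If the gap is free, a wall site can be planned blue only when $z\ge D/2$, and red only when $z\le-D/2$. At most a fraction $\frac1{10}+o(1)$ of the gaps are pinned. So, among the wall sites of either color, each of the values $h=1$ and $h=-1$ has frequency at most $2/3$. The average $A$ of $e^{-ah(y)\sigma(y)}$ over these sites therefore satisfies
\[
\frac{1+2e^{-a}}3\le A\le\frac{1+2e^a}3 .
\]
There are only $o(\Gamma)$ other tied sites. For tied $x$, happy and unhappy partners contribute $O(\theta)=o(u)$. So a tied site flips at rate $ue^{-ah(x)\sigma(x)}(A+o(1))$, and an unhappy one at least at this rate. For a correct site the expression is at most $u(2+e^{-a})/3+o(u)\le u$. For a wrong site it is at least $u(2+e^a)/3-o(u)\ge(1+a/4)u$. These are (R1) and (R2).
\end{proof}

\begin{lemma}\label{calm}
Start the swap dynamics at time $0$ with distribution $\mu$. With probability at least $1-e^{-N}$, the city is calm throughout $[0,\exp(N^{1.8})]$.
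\end{lemma}

\begin{proof}
We give the process an artificial past. For $t\le0$ run the chain (\ref{aux}) in its stationary distribution $\nu$, and for $t>0$ run the swap dynamics. Conditioning on $\sigma_0\in\Omega$ recovers the process in the statement, and multiplies probabilities by at most $e^{C\beta N}$. So in each window we may disregard events of probability $e^{-c'n}$ for the unconditioned process, where $c'>0$ depends only on $\varepsilon$ and $\beta$.

Stop at the first time $\zeta\ge0$ at which the city is not calm. All counts below include only what happens up to and including $\zeta$.

\medskip\noindent\emph{Step 1: at most $3\delta n$ resting cells are ever unsound in window $j$.}
For a resting cell and $t\ge(j+1)T-2T_*$, let $M(t)$ be the supremum, over all regular continuations of the history of $\Lambda$ up to $t$, of the probability that the cell is unsound at some time in window $j$. Initially $M\le\delta$, by Lemma~\ref{cell}. At the first swap with both ends in $\Lambda$, update $M$ as if nothing had changed, and freeze it from then on. By Lemma~\ref{bath} and the regularity of (\ref{aux}), $M$ is a supermartingale up to $\zeta$. If the cell has been unsound, then $M=1$ or $M$ is frozen.

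In one step, $M$ differs from its conditional expectation by at most $1$, and by at most $2|\Lambda|/n$ if nothing in $\Lambda$ changes. Each site lies in at most four regions, so these differences add up, over all cells, to at most $16$. There are $2T_*n$ steps. By Azuma's inequality, the sum of all the $M$ ends below $2\delta n$, except with probability $e^{-c'n}$. A step freezes a cell with probability at most $P/n$, and freezes at most four. So, with the same kind of exception, at most $\delta n$ cells are frozen.

\medskip\noindent\emph{Step 2: many faults require many swaps that lower $H$.}
Let $F_j$ be the number of faults in window $j$. Let $J_j^+$ and $J_j^-$ count the swaps in it that raise and lower $H$. We claim that, except with probability $e^{-c'n}$,
\begin{equation}\label{faults}
F_{-1}\le\delta n,\qquad J_j^+\le\delta n,\qquad F_j\le PJ_j^-+\delta n\qquad(j\ge0).
\end{equation}
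The first two bounds concern events of conditional probability at most $2e^{-2\beta}$ per step, and $Te^{-2\beta}=o(\delta)$. For the third, consider a calm step with $\varrho n$ unhappy sites. The expected number of faults is at most $2\varrho+2e^{-2\beta}$. Pairing unhappy sites with nonadjacent wall sites shows that $H$ decreases with probability at least $u\varrho/4$. So the running value of
\[
F_j-(8/u)J_j^--2e^{-2\beta}\cdot(\text{number of steps})
\]
is a supermartingale with increments bounded by $P$. Azuma's inequality gives all three bounds.

\medskip\noindent\emph{Step 3: few swaps can lower $H$.}
The rest of the argument is deterministic. Let $H_j^*$ be the total number of mixed edges in the pictures of the cells in window $j$. Only one group changes picture at a time, so $|H_j^*-H_{j-1}^*|\le P\delta n$. For $jT\le\zeta$ put $e_j=H(\sigma_{jT})-H_j^*$ and $t_j=\min(\zeta,(j+1)T)$. Edges between tidy cells are not mixed. So Step~1, with (S2) and (S1) respectively, gives
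\begin{equation}\label{excess}
e_j\le P(\delta n+F_{j-1}),\qquad H(\sigma_{t_j})\ge H_j^*-P\delta n .
\end{equation}
Since a swap changes $H$ by at most $8$, we also have
\begin{equation}\label{energy}
J_j^-\le H(\sigma_{jT})-H(\sigma_{t_j})+8\delta n .
\end{equation}
We have $e_0\le P\delta n$. If $e_j>e_{j-1}$, then (\ref{energy}) gives $J_{j-1}^-\le P\delta n$. Then (\ref{faults}) gives $F_{j-1}\le P\delta n$, and (\ref{excess}) gives $e_j\le P\delta n$. This last $P$ does not depend on $j$ or on any bound for $e_{j-1}$. By induction, $e_j\le P\delta n$ for all $j$.

Now (\ref{excess}) and (\ref{energy}) give $J_j^-\le P\delta n$, and so $F_j\le P\delta n$, for all $j$. By (S2), at every time up to and including $\zeta$, at most $P\delta n<\theta n/4$ sites lie outside tidy resting cells. If $\sigma_0\in\Omega$ and $\zeta\le\exp(N^{1.8})$, the city would thus be calm at time $\zeta$, a contradiction.
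\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
The timetable alternates two phases. The first uses $h^-$ for $\lceil\exp(N^{1.6})\rceil$ sweeps. The second follows $(h_t)_{t\ge0}$ for $\lfloor\exp(N^{1.8})\rfloor$ sweeps. By Lemmas~\ref{entry} and~\ref{calm}, whatever the state at the start of a period, the city is calm throughout the second phase with probability at least $1-2e^{-N}$.

After $(R+1)T$ sweeps of that phase every cell has its final picture. A tidy resting cell then agrees with $\sigma^*$ on its bars. So a calm city differs from $\sigma^*$ in at most $O(n/D)+\theta n\le n/\beta$ sites. The expected fraction of a period in which this fails is below $1/N$. The state and the position in the period form an irreducible finite Markov chain, so the same bound holds almost surely for the long-run fraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{glauber}]
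Use the same timetable. The rates are (\ref{aux}) with $u=e^{-a}/2$, so the evolution is regular at all times. Step~1 above therefore applies without stopping, and $F_j\le\delta n$ except with probability $e^{-c'n}$. Hence, with probability at least $1-e^{-N}$, at all times after the first $2T_*$ sweeps of the second phase, all but $P\delta n$ sites lie in tidy resting cells with the final picture. We conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{limits}]
Any choice of $w$ is a random mixture of choices in $\{1-\varepsilon,1\}^V$. By Proposition~\ref{tools}(iii) we may thus assume that $w$ depends only on the current state. Let $K$ be the unbiased chain. The biased chain multiplies each off-diagonal entry of $K$ by a factor $v\in[(1-\varepsilon)^2,1]$. Write its stationary distribution as $f\pi$. Proposition~\ref{tools}(i) gives $f\le(1-\varepsilon)^{-2|\Omega|}$, which proves (a).

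For (b) we follow the entropy method of \cite{gpv}. Draw $\sigma$ from $f\pi$ and $\sigma'$ from $K(\sigma,\cdot)$, and put $r=\sqrt{f(\sigma')/f(\sigma)}$. Stationarity gives $\E[v\log r]=0$, so $\E[v(r-1)]\ge0$. Also $\E r^2=1$. Therefore
\[
\E(r-1)^2=2\E(1-r)\le2\E[(1-v)(1-r)]\le4\varepsilon\,\E|r-1|,
\]
and by Cauchy--Schwarz
\[
\sum_{\sigma,\sigma'}\pi(\sigma)K(\sigma,\sigma')\bigl(\sqrt{f(\sigma')}-\sqrt{f(\sigma)}\bigr)^2\le16\varepsilon^2 .
\]
Cut the torus into at least four boxes with sides between $b=\lceil\beta\rceil$ and $2b$, and pick two distinct boxes at random. The part of the sum due to swaps between them, multiplied by $n^2$, has mean $O(b^4\varepsilon^2)$. These swaps connect all colorings of the two boxes with a given red count, and their Poincar\'e constant is bounded in terms of $\beta$ alone. So, given the colors outside the two boxes, the conditional distributions under $f\pi$ and $\pi$ are on average within $C_\beta\varepsilon$ in total variation.

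Filling the boxes row by row leaves $O(b)$ mixed edges touching them. By the Gibbs variational principle, the conditional mean of this number under $\pi$ is $O(b+b^2/\beta)=O(b)$, with an absolute constant. Summing over the at most $n/b^2$ boxes proves (b).
\end{proof}

\section{Outlook and Further Work}

In a fixed city, as the noise vanishes, maximal segregation withstands every $\varepsilon$-biased scheduler. Theorem~\ref{main} shows that this robustness says little about large cities at a fixed small noise level, where even local segregation can be held to the scale of eight sites. By Observation~\ref{static}, a timetable must depend on both color and time to achieve this.

The result is a worst-case one. The timetable is designed for the given $\varepsilon$, $\beta$ and $N$, its period is very long, and our $N_0$ is enormous. It remains to find the smallest bias, as a function of $\beta$, and the smallest city for which a positive density of mixed edges can be maintained. We have not tried to optimize the height eight. We also do not know whether a comparable effect can arise without a designer, from a simple local rule of contagion that responds to the agents' moves.

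\end{document}
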